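# What Model-Agnostic Reshaping Buys: A Greatest Common Divisor Sets the Speed of MAPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-Agnostic Projection Optimization (MAPO) compresses federated updates by cutting the flattened model into segments of length $n$ and moving every segment along one shared Gaussian vector. Its existing theory does not separate it from layer-wise random low-rank training. We ask whether the reshape affects optimization at all. For a layer with rows of length $w\ge n$, the answer is governed by $g=\gcd(n,w)$. For every positive semidefinite curvature matrix and most orderings of the neurons, we determine the largest step size that guarantees expected descent, up to logarithmic factors. MAPO can gain a factor $n/g$ over layer-wise training, and it can lose a factor $g$ against drawing an independent vector for each segment. Both factors are tight, the second up to logarithms. We obtain a sharper nonconvex guarantee and matching round-complexity bounds for balanced Kronecker-factored quadratics. On an explicit problem with $d$ parameters, sending one more number per round makes MAPO slower by a factor $\Omega(\sqrt d)$.

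## 1 Introduction

Federated clients can save bandwidth by training in a random subspace generated from a common seed. Layer-wise methods obtain this subspace from a random low-rank factor for each weight matrix. MAPO (Anonymous, 2027) ignores layer shapes. It reshapes all $d$ parameters into a $k\times n$ matrix, applies a rank-one update $ba^\top$ with a fresh Gaussian $a$, and communicates only $b\in\mathbb R^k$.

**Challenges.** The effect of this reshape is hard to see with existing tools.

(i) Reconstruction error does not detect it. Propositions 3.3–3.5 of the MAPO paper give layer-wise, dense and reshaped subspaces the same size-weighted expected error.

(ii) Scalar smoothness does not detect it. The convergence bound for a $\beta$-smooth loss depends on $\beta(n+2)$, and the paper leaves MAPO's advantage over other compressors to experiment (Remark I.9).

(iii) Curvature is organized by the rows and columns of layers, while MAPO's randomness is organized by segments. These two grids generally do not nest.

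This leads to our question: *What does a layer gain or lose when one random vector is repeated across it with a period unrelated to its shape?*

**Key Ideas.** Consider an $h\times w$ layer and let $g=\gcd(n,w)$.

(i) The rows see at most $(n+w)/g$ different shifts of $a$. When there are few shifts, curvature concentrates on few trainable coefficients and forces a small step.

(ii) Two entries of a column use the same coordinate of $a$ exactly when their rows agree modulo $n/g$. A small $g$ therefore separates the rows into many classes.

(iii) Other alignments between curvature and segments depend on how the neurons are numbered. One random ordering of rows and columns removes them, up to logarithms.

**Summary of Contributions.**

- We find the exact rank of a generic MAPO update inside a layer made of whole segments (Proposition 3.4).
- We characterize MAPO's step size for arbitrary layer curvature (Theorem 3.7) and give tight comparisons with layer-wise and unshared projections (Corollary 3.8).
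- We replace $\beta(n+2)$ by a factor that can be smaller by order $n$, and show that the dependence on $g$ appears in the actual number of rounds (Theorems 4.3 and 4.4).

## 2 Background and Related Work

### 2.1 Scalar Smoothness vs. Matrix Smoothness

Recent analyses of subspace federated learning include FedSub (Zhang et al., 2025), FedSLoP (He et al., 2026) and SSF (Zhu et al., 2026). They cover several local steps, but use scalar smoothness and describe the subspace through its relative dimension.

Matrix smoothness gives finer information about compression (Safaryan et al., 2021). Dense Gaussian projections admit rates based on the trace of the Hessian (Yue et al., 2023). The quantity $\|\mathbb E[QHQ]\|$ used below has been evaluated for Haar, Gaussian and coordinate sketches (Flynn et al., 2024; Omiya et al., 2026; arXiv:2612.46709). We take this quantity and its descent argument from that literature. Our contribution is to determine it for a reshaped sketch in terms of the original layer. To our knowledge, $\beta(n+2)$ is the best previous factor for MAPO.

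### 2.2 Aligned vs. Misaligned Reshapes

Reshapes with nested dimensions underlie Kronecker approximation (Van Loan & Pitsianis, 1993), and Kronecker products are a standard model of layer curvature (Martens & Grosse, 2015). The arithmetic of two competing periods is classical. The number $n+w-g$ appears in the theorem of Fine & Wilf (1965), and coprime strides are used to avoid memory-bank conflicts (Budnik & Kuck, 1971). Our main probabilistic tool is the permutation Bernstein inequality of Mackey et al. (2014).

**Table 1:** Order of the inverse step size on one layer at compression ratio $n\le w$. Notation is defined in Section 3.

| Subspace | Inverse step size |
|---|---|
| Layer-wise, rank $\lceil w/n\rceil$ | $\Vert H\Vert+n\Vert\Gamma\Vert$ |
| MAPO, previous upper bound | $n\Vert H\Vert$ |
| **MAPO, this work** (random ordering, up to logarithms) | $\Vert H\Vert+n\rho+g\Vert\Gamma\Vert$ |
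| Independent vector per segment | $\Vert H\Vert+\max_p\operatorname{tr}H_{pp}$ |
| Dense Gaussian | $\Vert H\Vert+\operatorname{tr}H/k$ |

## 3 The Arithmetic of a Shared Reconstruction Vector

We first describe what a layer sees of a MAPO update, and then determine the step size. Proofs are in Appendices A and B.

Pad the model with dummy parameters so that $d=kn$. Indices start at zero, and coordinate $pn+x$ is *position* $x$ of *segment* $p$. For $a\sim\mathcal N(0,I_n)$, put $S=I_k\otimes a$ and $Q=SS^\top$. A MAPO round with one local step is
$$W^{t+1}=W^t-\gamma\,Q^t\hat\nabla^t,\tag{1}$$
where $\hat\nabla^t$ is the averaged client gradient and the $Q^t$ are independent copies of $Q$. Matrix norms are spectral unless marked. The letter $C$ denotes universal constants.

**Definition 3.1.** *For $H\succeq0$ with $n\times n$ blocks $H_{pp'}$, the **effective smoothness** and the **segment trace matrix** are*
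$$L(H)=\|\mathbb E[QHQ]\|,\qquad M(H)=\mathbb E[S^\top HS]=(\operatorname{tr}H_{pp'})_{p,p'}.$$

On a quadratic with Hessian $H$ and current gradient $y$, an exact-gradient round changes the expected loss by $-\gamma\|y\|^2+\frac{\gamma^2}{2}y^\top\mathbb E[QHQ]y$. So $2/L(H)$ is the largest step for which this change is nonpositive for every $y$.

**Definition 3.2.** *A **layer** is an $h\times w$ matrix whose entry $(r,c)$ is stored at coordinate $o+rw+c$, for some offset $o$. Put $g=\gcd(n,w)$. A **class** is the set of rows in one residue class modulo $n/g$. For $H\succeq0$ supported on the layer, define*
$$\Gamma_{rr'}=\frac1w\sum_c H_{(r,c),(r',c)},\qquad \rho=\max_r\Gamma_{rr},\qquad \varphi=\max_{\text{classes }R}\|\Gamma[R]\|,$$
*where $\Gamma[R]$ is the principal submatrix on $R$.*

Thus $\Gamma$ is the curvature among output neurons, averaged over inputs. We have $\rho\le\varphi\le\|\Gamma\|\le\|H\|$.

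**Lemma 3.3.** *For every $H\succeq0$,*
$$\max\{\|H\|,\|M(H)\|\}\le L(H)\le\|H\|+2\|M(H)\|.$$

**Proposition 3.4 (Layer Rank).** *Suppose the layer consists of whole segments. For Lebesgue-almost every $(a,b)$, the update $b\otimes a$, read as an $h\times w$ matrix on that layer, has rank*
$$\min\Big\{h,\;w,\;\frac{n+w}{g}-1\Big\}.$$

When $n$ divides $w$, the rank is at most $w/n$, as in layer-wise training. When $g=1$, the update has full rank. The count behind this formula also limits the step size.

**Proposition 3.5 (Few Shifts).** *For every $u\in\mathbb R^h$ there is a subspace $\mathcal B_u\subseteq\mathbb R^k$ of dimension at most $(n+w)/g$ such that every layer matrix $uv^\top$ lies in $\mathcal B_u\otimes\mathbb R^n$. Moreover, if $n\le w$, every $H\succeq0$ supported on the layer satisfies*
$$\|M(H)\|\ge\max\{g\|\Gamma\|/2,\;n\varphi/3\}.$$

**Proposition 3.6 (Whitened Inputs).** *If $H=\Gamma\otimes I_w$, then $\|M(H)\|\le n\varphi$. If also $n\le w$, then $n\varphi/3\le L(H)\le3n\varphi$.*

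Our main theorem needs no structure on $H$. A *random ordering* applies independent uniform permutations to the rows and columns of the layer, once, before flattening. For a fully connected layer between two hidden layers, this just renumbers the neurons.

**Theorem 3.7.** *Let $H\succeq0$ be supported on a layer, and define the ordering-independent quantity*
$$\Lambda=\|H\|+n\rho+\gcd(n,w)\,\|\Gamma\|.$$

*(i) If $n\le w$, then $L(H)\ge\Lambda/6$ for every ordering.*

*(ii) Let $\delta\in(0,1)$ and $\tau=\log(6d^2/\delta)$. For every $n$, a random ordering satisfies $L(H)\le C\tau^3\Lambda$ with probability at least $1-\delta$.*

Part (ii) cannot hold for all orderings. In a one-layer model with $g=1$ and $n\le k$, the matrix $H=k^{-1}\mathbf 1\mathbf 1^\top\otimes I_n$, written in segment coordinates, has $L(H)\ge n$ and $\Lambda\le3$.

We now compare three methods at comparable budgets. Let $L_{\rm ind}$ be the effective smoothness when each segment has its own Gaussian vector. Let $L_{\rm layer}$ be that of the layer-wise sketch $I_h\otimes AA^\top/q$, where $A\in\mathbb R^{w\times q}$ is standard Gaussian and $q=\lceil w/n\rceil$.

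**Corollary 3.8 (Gain and Cost of Reshaping).** *Let $n\le w$ and let $H\succeq0$ be supported on a layer.*

*(i) For every ordering, $L_{\rm layer}\le5(n/g)L$ and $L_{\rm ind}\le3L$.*

*(ii) With probability at least $1-\delta$ over the ordering, $L\le C\tau^3\min\{L_{\rm layer},\,gL_{\rm ind}\}$.*

*(iii) If $h\ge n$ and $H=uu^\top\otimes I_w$ with $u_r=\pm h^{-1/2}$, then for every ordering,*
$$L_{\rm ind}\le3,\qquad g/2\le L\le6g,\qquad L_{\rm layer}\ge n/2.$$

Layer-wise and unshared projections can therefore differ by a factor of order $n$, and the greatest common divisor locates MAPO between them. At $g=1$, a single vector of length $n$ does as well as $k$ independent vectors, up to logarithms.

### 3.1 Application to Whole Models and Local Training

**Proposition 3.9.** *(i) If $H=\bigoplus_\ell H_\ell$ is block diagonal over layers with at least $n$ entries each, then*
$$\max_\ell L(H_\ell)\le L(H)\le5\max_\ell L(H_\ell).$$

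*(ii) For every $H\succeq0$,*
$$L(H)/3\le\mathbb E\|S^\top HS\|\le2(1+\log 2d)\,L(H).$$

*(iii) Every random $\tilde Q\succeq0$ of rank at most $k$, with finite second moments and $\mathbb E\tilde Q=I$, satisfies*
$$\|\mathbb E[\tilde QH\tilde Q]\|\ge\max\{\|H\|,\operatorname{tr}H/k\}.$$

The matrix in (ii) is the Hessian of a client's problem in the variable $b$. So Theorem 3.7 also describes the sharpness of that problem, however many local steps are taken.

Part (iii) is an elementary benchmark. Call the rows *balanced* if $\rho=O(\bar\rho)$, where $\bar\rho=\operatorname{tr}\Gamma/h$. In a one-layer model, $n\bar\rho=\operatorname{tr}H/k$. With balanced rows, $g=1$ and a random ordering, MAPO is therefore optimal up to logarithms among all sketches in (iii), at every compression ratio.

## 4 Convergence Analysis

We study iteration (1), the setting of the original convergence theorem. Proofs are in Appendix C.

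**Assumption 4.1.** *The global loss satisfies $\mathcal L\ge\mathcal L^*$ and, for some $H\succeq0$ and all $W,z$,*
$$\mathcal L(W+z)\le\mathcal L(W)+\langle\nabla\mathcal L(W),z\rangle+\tfrac12z^\top Hz.$$

**Assumption 4.2.** *Given the past, $\hat\nabla^t$ is independent of $Q^t$, has mean $\nabla\mathcal L(W^t)$, and has variance at most $\Sigma^2$.*

**Theorem 4.3.** *Under these assumptions, if $0<\gamma\le1/L(H)$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(W^t)\|^2\le\frac{2(\mathcal L(W^0)-\mathcal L^*)}{\gamma T}+\gamma L(H)\Sigma^2.$$
*If $H$ is block diagonal over $m$ randomly ordered layers with at least $n$ entries each, then with probability at least $1-m\delta$,*
$$L(H)\le C\tau^3\max_\ell\big(\|H_\ell\|+n\rho_\ell+\gcd(n,w_\ell)\|\Gamma_\ell\|\big).$$

Since $L(\beta I)=\beta(n+2)$, the choice $H=\beta I$ recovers Theorem 4.5 of the MAPO paper. Any valid $H\preceq\beta I$ gives a bound at least as good.

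The next theorem shows that tuning the step size cannot remove the dependence on $g$. Take $\mathcal L(W)=\frac12W^\top HW$ with exact gradients, and $\xi\in(0,1)$. Let $T(\xi)$ be the least $T$ for which some constant step gives $\mathbb E\mathcal L(W^T)\le\xi\mathcal L(W^0)$ from every $W^0$.

**Theorem 4.4.** *Let $H$ have smallest eigenvalue $\mu>0$. Then*
$$T(\xi)\le\Big\lceil\frac{L(H)}{\mu}\log\frac1\xi\Big\rceil.$$
*Suppose further that the model is one layer, with $d=hw$ and $n\le w$. Let $H=F\otimes G+\lambda I$, where $F\in\mathbb R^{h\times h}$ and $G\in\mathbb R^{w\times w}$ are positive semidefinite, $\lambda\ge0$, and $\|H\|\ge4\mu$. Then, for every ordering,*
$$T(\xi)\ge\frac{\|H\|+n\bar\rho+g\|\Gamma\|}{32\mu}\log\frac1\xi.$$

For balanced rows and a random ordering, the round complexity on these problems is thus $(\Lambda/\mu)\log(1/\xi)$, up to rounding and a factor $O(\tau^3)$.

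## 5 Results and Discussion

**One extra coefficient can cost a factor $\sqrt d$.** Take one layer with $w\ge2$ and $h=w+1$. Let $u_r=\pm h^{-1/2}$, let $v\in\mathbb R^w$ be a unit vector, and set
$$\mathcal L(W)=\tfrac12\|u^\top W\|^2+\tfrac12\|Wv\|^2+\tfrac1{2h}\|W\|_F^2.$$
Table 2 holds for every ordering and is proved in Appendix C.

**Table 2:** Rounds needed with the best constant step.

| Method | Numbers sent per round | $T(\xi)$ |
|---|---|---|
| Uncompressed gradient descent | $hw$ | $\ge\frac14h\log(1/\xi)$ |
| Layer-wise rank one, random factor on either side | $w$ or $w+1$ | $\ge\frac18wh\log(1/\xi)$ |
| MAPO, $k=w+1$ (so $g=w$) | $w+1$ | $\ge\frac18wh\log(1/\xi)$ |
| **MAPO, $k=w$ (so $g=1$)** | $w$ | $\le\lceil11h\log(1/\xi)\rceil$ |

At $k=w$, MAPO needs only a constant factor more rounds than uncompressed descent while sending a $1/h$ fraction of the data. At $k=w+1$, the saving in total communication shrinks to at most a constant.

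**Choosing the budget.** The results suggest choosing $n$ first, coprime to the row lengths, and then setting $k$. For $w=1024$, the lengths $n=1000,1023,1024$ give $g=8,1,1024$. If all row lengths have the form $2^i3^j$, any four consecutive integers contain a suitable $n$. Independent vectors also remove the term $g\|\Gamma\|$, but need $d$ Gaussian draws per round instead of $n$.

**Limitations.** The general lower bound requires $n\le w$, and we have not optimized the logarithms. The round bounds concern one local step and a constant step size. With many local steps or preconditioning, the methods may rank differently. For cross-layer curvature, our layer formula needs a block-diagonal upper bound on $H$. We report no experiments and do not claim that this mechanism explains the published accuracy gains.

## 6 Conclusion

MAPO can be implemented without knowing the architecture, but its speed depends on the architecture through $\gcd(n,w)$. When the segment length divides the row length, its step size is that of layer-wise low-rank training. When the two are coprime, its step size is that of independent segments. Both statements hold up to logarithms for most neuron orderings, and the gap between them can be as large as the compression ratio.

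## A Proof of the Lemma and Propositions

A *piece* $(r,p)$ is a nonempty intersection of row $r$ with segment $p$. Its *shift* is $s=o+rw-pn$, and its entry in column $c$ has position $s+c$. Hence
$$-w<s<n,\qquad s\equiv o\pmod g,\qquad s\equiv o+rw\pmod n.\tag{2}$$
There are at most $(n+w)/g$ shifts in total, and at most $w/n+2$ among the rows of one class.

Let $X_x(b)\in\mathbb R^{h\times w}$ be the layer part of $b\otimes e_x$. For $H$ supported on the layer,
$$b^\top M(H)b=\sum_x\operatorname{vec}(X_x(b))^\top H\operatorname{vec}(X_x(b)),\qquad\sum_x\|X_x(b)\|_F^2\le n\|b\|^2.\tag{3}$$
Column $c$ of $X_x(b)$ is supported on the rows with $o+rw+c\equiv x\pmod n$. These rows lie in one class, so
$$\sum_{x,c}(X_x(b)e_c)^\top\Gamma\,(X_x(b)e_c)\le n\varphi\|b\|^2.\tag{4}$$

**Proof of Lemma 3.3.** Let $y,z\in\mathbb R^d$ have $k\times n$ reshapes $Y,Z$. Then $y^\top Qz=a^\top Y^\top Za$, and the Gaussian fourth-moment formula gives
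$$\mathbb E(y^\top Qz)^2=(y^\top z)^2+\|Y^\top Z\|_F^2+\operatorname{tr}\big((Y^\top Z)^2\big).$$
The last two terms sum to a number in $[0,2\|Y^\top Z\|_F^2]$. Also $M(zz^\top)=ZZ^\top$. Writing $H$ as a sum of matrices $zz^\top$ yields
$$y^\top Hy\le y^\top\mathbb E[QHQ]y\le y^\top Hy+2\operatorname{tr}(Y^\top M(H)Y).$$
It remains to show $L(H)\ge\|M(H)\|$. For a unit vector $b$, sum the middle expression over the $n$ unit vectors $y=b\otimes e_x$. The result is
$$\mathbb E\big[\|a\|^2(b\otimes a)^\top H(b\otimes a)\big]=(n+2)\,b^\top M(H)b,$$
and it is at most $nL(H)$. ∎

**Proof of Proposition 3.4.** We may take $o=0$. The shifts are the $N=(n+w)/g-1$ multiples of $g$ in $(-w,n)$. Define $a^s\in\mathbb R^w$ by $a^s_c=a_{s+c}$, with out-of-range entries zero. Row $r$ of the update is the sum of $b_pa^s$ over its pieces. So the rank is at most $j=\min\{h,w,N\}$.

*Step 1 (any $j$ shifts are generically independent).* The supports of the $a^s$ are nonempty intervals. Consider $i\le j$ of them. If their union misses a column, those to its left have distinct right endpoints and those to its right have distinct left endpoints. Otherwise their union has $w$ elements. In both cases it has at least $i$ elements, so Hall's theorem matches the $j$ shifts to distinct columns in their supports.

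Consider the minor on these columns. Suppose a nonzero term pairs $s<s'$ with $c<c'$, respectively. Swapping the two columns keeps both positions in range and strictly decreases $\sum(s+c)^2$. So the order-reversing pairing is the unique nonzero term minimizing this sum. The sum is determined by the monomial in $a$, so this monomial cannot cancel.

*Step 2 (selecting pieces).* Each class has $hg/n$ rows. Each shift belongs to one class and occurs in all its rows. The numbers of shifts in different classes differ by at most one. We can therefore choose $\min\{h,N\}$ rows, and one piece in each, with distinct shifts. Keep $j$ of them and take the columns from Step 1.

Expand this minor of the update by choosing one piece per row. Segment indices are nondecreasing down the rows, so the monomial in $b$ determines the choice. The coefficient of our choice is nonzero by Step 1. The minor is thus a nonzero polynomial in $(a,b)$. ∎

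**Proof of Proposition 3.5.** For a shift $s$, set $b^s_p=u_r$ if $(r,p)$ is a piece with shift $s$, and $b^s_p=0$ if there is none. Set $v^s_x=v_{x-s}$, with out-of-range entries zero. Comparing coordinates shows that the layer matrix $uv^\top$ equals $\sum_sb^s\otimes v^s$.

Take $\mathcal B_u=\operatorname{span}\{b^s\}$. By (2), its dimension is at most $(n+w)/g$. It is at most $w/n+2$ if $u$ is supported on one class.

Let $u$ be a unit vector and let $\Pi$ project onto $\mathcal B_u$. The inclusion of subspaces gives
$$w\,u^\top\Gamma u=\operatorname{tr}\big(H(uu^\top\otimes I_w)\big)\le\operatorname{tr}\big(H(\Pi\otimes I_n)\big)\le\dim\mathcal B_u\cdot\|M(H)\|.$$
For $n\le w$, the two dimension bounds are at most $2w/g$ and $3w/n$. Choose $u$ to be a top eigenvector, first of $\Gamma$ and then of the class submatrix with the largest norm. ∎

**Proof of Proposition 3.6.** For $H=\Gamma\otimes I_w$, the left side of (4) equals $b^\top M(H)b$. Also $\|\Gamma\|\le(n/g)\varphi$, because the norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Apply Lemma 3.3 and Proposition 3.5. ∎

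**Proof of Proposition 3.9.** (i) The lower bound follows from monotonicity of $L$. Each $M(H_\ell)$ is supported on the segments meeting layer $\ell$, and each segment meets at most two layers. So $\|M(H)\|\le2\max_\ell\|M(H_\ell)\|$, and Lemma 3.3 gives the upper bound.

(ii) The matrix $Z=H^{1/2}S$ is linear in $a$, with $\mathbb EZ^\top Z=M(H)$ and $\mathbb EZZ^\top=H$. A centered Gaussian $D_1\times D_2$ matrix with $v=\max\{\|\mathbb EZ^\top Z\|,\|\mathbb EZZ^\top\|\}$ satisfies
$$v\le\mathbb E\|Z\|^2\le2v\big(1+\log(D_1+D_2)\big)$$
(Tropp, 2015, Section 4.1). Lemma 3.3 gives $L(H)/3\le v\le L(H)$.

(iii) First, $\mathbb E[\tilde QH\tilde Q]-H=\mathbb E[(\tilde Q-I)H(\tilde Q-I)]\succeq0$. Second, $P=H^{1/2}\tilde QH^{1/2}$ has rank at most $k$, so
$$\operatorname{tr}H\cdot\|\mathbb E[\tilde QH\tilde Q]\|\ge\mathbb E\operatorname{tr}(P^2)\ge\mathbb E(\operatorname{tr}P)^2/k\ge(\operatorname{tr}H)^2/k.\qquad∎$$

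## B Proof of Theorem 3.7 and Corollary 3.8

We use Corollary 10.3 of Mackey et al. (2014), after subtracting the mean of the array and taking Hermitian dilations.

**Lemma B.1 (Permutation Bernstein Inequality).** *Let $(A_{ij})$ be an $m\times m$ array of $D_1\times D_2$ matrices with $\|A_{ij}\|\le K$, and put*
$$\sigma^2=\frac1m\max\Big\{\Big\|\sum_{i,j}A_{ij}^\top A_{ij}\Big\|,\ \Big\|\sum_{i,j}A_{ij}A_{ij}^\top\Big\|\Big\}.$$
*For a uniform permutation $\pi$, with probability at least $1-(D_1+D_2)e^{-\tau}$,*
$$\Big\|\sum_iA_{i\pi(i)}-\frac1m\sum_{i,j}A_{ij}\Big\|\le C(\sigma\sqrt\tau+K\tau).$$

**Proof of Theorem 3.7.** Lemma 3.3 and Proposition 3.5 give $\|H\|\le L$, $n\rho\le3L$ and $g\|\Gamma\|\le2L$. Adding these proves (i). For (ii), we permute the rows and then the columns.

*Step 1 (rows).* For a fixed set $R$ of rows, let $H[R]$ be the principal submatrix on all entries in those rows. Under a row permutation $\pi$, its norm is $\|\sum_{r\in R}Y_{\pi(r)}\|$, where
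$$Y_j=H^{1/2}(e_je_j^\top\otimes I_w)H^{1/2},\qquad\sum_jY_j=H,\qquad\|Y_j\|\le\operatorname{tr}Y_j\le w\rho.$$
Apply Lemma B.1 to $A_{ij}=\mathbf 1_{\{i\in R\}}Y_j$. The mean is $|R|H/h$, and $\sigma^2\le w\rho|R|\|H\|/h$. The same argument applies to $\Gamma$ with $\rho$ in place of $w\rho$. By the arithmetic–geometric mean inequality, the permuted matrices satisfy
$$\|H[R]\|\le C\Big(\frac{|R|}h\|H\|+\tau w\rho\Big),\qquad\|\Gamma[R]\|\le C\Big(\frac{|R|}h\|\Gamma\|+\tau\rho\Big).$$

Use the second bound on every class. A class has at most $hg/n+1$ rows, and $\|\Gamma\|\le h\rho$. Hence
$$n\varphi\le C(g\|\Gamma\|+\tau n\rho).\tag{5}$$

Use the first bound on each set $R_x$ of rows containing an entry in position $x$. Put $\theta=\max_x\|H[R_x]\|$ and $\nu=\lceil n/w\rceil$. Then
$$\nu\theta\le C(\|H\|+\tau n\rho).\tag{6}$$
For $n\le w$, this holds because $\nu=1$. For $n>w$, it follows from $\nu\le2n/w$, $|R_x|\le hw/n+1$ and $\|H\|\le hw\rho$.

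Fix a row ordering satisfying (5) and (6), and call the reordered matrix $H$.

*Step 2 (a square root linear in the column permutation).* For $V\in\mathbb R^{w\times w}$, define a linear map by
$$Z(V)b=\big(H^{1/2}\operatorname{vec}(X_x(b)V)\big)_{0\le x<n}.$$
If $V=\sum_ce_ce_{\pi(c)}^\top$, then (3) shows that $Z(V)^\top Z(V)$ is the segment trace matrix after the columns are reordered by $\pi$. Moreover, $Z(V)=\sum_cA_{c\pi(c)}$ with $A_{c\alpha}=Z(e_ce_\alpha^\top)$.

Since $X_x(b)V$ is supported on the rows $R_x$, every $V$ satisfies
$$\|Z(V)b\|^2\le\theta\sum_x\|X_x(b)V\|_F^2.\tag{7}$$

*Step 3 (the Bernstein parameters).* We use two counts. A segment has at most $\nu$ entries in any column. A row has at most $\lceil w/n\rceil$ entries in any position.

(a) *Summands.* By (7) and the first count,
$$\|A_{c\alpha}b\|^2\le\theta\sum_x\|X_x(b)e_c\|^2\le\nu\theta\|b\|^2.$$

(b) *Mean.* The mean is $Z(\mathbf 1\mathbf 1^\top/w)$. By (7), Cauchy–Schwarz with the second count, and (3),
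$$\|Z(\mathbf 1\mathbf 1^\top/w)b\|^2\le\frac\theta w\sum_x\|X_x(b)\mathbf 1\|^2\le\frac{\theta n}{w}\Big\lceil\frac wn\Big\rceil\|b\|^2\le2\nu\theta\|b\|^2.$$

(c) *First variance.* By the definition of $\Gamma$, the sum $\frac1w\sum_{c,\alpha}\|A_{c\alpha}b\|^2$ equals the left side of (4). It is at most $n\varphi\|b\|^2$.

(d) *Second variance.* Given $y=(y_x)_x$, let $U_x$ be the matrix form of $H^{1/2}y_x$ with the rows outside $R_x$ set to zero. Then $\|U_x\|_F^2\le\theta\|y_x\|^2$. Coordinate $p$ of $A_{c\alpha}^\top y$ is the sum of $(U_x)_{r\alpha}$ over the entries $(r,c)$ of column $c$ in segment $p$, where $x$ is the position of the entry. There are at most $\nu$ terms. Cauchy–Schwarz and the second count give
$$\frac1w\sum_{c,\alpha}\|A_{c\alpha}^\top y\|^2\le\frac\nu w\Big\lceil\frac wn\Big\rceil\sum_x\|U_x\|_F^2\le\nu\theta\|y\|^2.$$

*Step 4 (conclusion).* Lemma B.1, followed by (5) and (6), bounds the fully reordered segment trace matrix:
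$$\|M\|=\|Z(V)\|^2\le C(\tau n\varphi+\tau^2\nu\theta)\le C\tau^3\Lambda.$$
Step 1 used Lemma B.1 at most $2n$ times, with $D_1+D_2\le2d$. This step used it once, with $D_1+D_2\le2d^2$. The total failure probability is at most $6d^2e^{-\tau}=\delta$. Lemma 3.3 completes the proof. ∎

**Proof of Corollary 3.8.** For independent segments, the Gaussian moment formula gives
$$\mathbb E[QHQ]=H+\bigoplus_p\big(H_{pp}+(\operatorname{tr}H_{pp})I_n\big).$$
Some row has trace $w\rho$ and meets at most $3w/n$ segments. Also $\operatorname{tr}H_{pp}\le\|M(H)\|$. Therefore
$$\max\{\|H\|,n\rho/3\}\le L_{\rm ind}\le2\|H\|+\max_p\operatorname{tr}H_{pp}\le3L.$$

The layer-wise sketch averages $q$ independent copies of the MAPO sketch $Q_1$ whose segments are the rows. Its second-moment matrix is $(1-1/q)H+\mathbb E[Q_1HQ_1]/q$, and the segment trace matrix for $Q_1$ is $w\Gamma$. Since $n/2\le w/q\le n$, Lemma 3.3 and $\mathbb E[Q_1HQ_1]\succeq H$ give
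$$\max\{\|H\|,n\|\Gamma\|/2\}\le L_{\rm layer}\le\|H\|+2n\|\Gamma\|.$$

Part (i) now follows from $g\|\Gamma\|\le2L$. The lower bounds give $\Lambda\le5gL_{\rm ind}$ and $\Lambda\le5L_{\rm layer}$, which prove (ii). In (iii), we have $\|H\|=\|\Gamma\|=1$, $\operatorname{tr}H_{pp}\le n/h\le1$, and $\varphi\le g/n+1/h\le2g/n$. Apply the bounds above and Propositions 3.5 and 3.6. ∎

## C Convergence Analysis Proof

**Proof of Theorem 4.3.** Conditioning on the past, the assumptions give
$$\mathbb E_t\mathcal L(W^{t+1})\le\mathcal L(W^t)-\gamma\|\nabla\mathcal L(W^t)\|^2+\frac{\gamma^2L(H)}2\big(\|\nabla\mathcal L(W^t)\|^2+\Sigma^2\big).\tag{8}$$
Use $\gamma L(H)\le1$, take expectations and sum over $t$. The bound on $L(H)$ follows from Proposition 3.9(i), Theorem 3.7(ii) and a union bound. ∎

The lower bounds use the following instability criterion.

**Lemma C.1.** *Let $\mathcal L(W)=\frac12W^\top HW$ with $H\succ0$ and exact gradients. Let $Y\ne0$ be an orthogonal projector that commutes with $H$ and has range in $\mathcal B\otimes\mathbb R^n$. If $\gamma>2\dim\mathcal B/\operatorname{tr}(HY)$, then there is $\chi>1$ such that, for every $T$,*
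$$\sup_{W^0\ne0}\frac{\mathbb E\mathcal L(W^T)}{\mathcal L(W^0)}\ge\chi^T.$$

*Proof.* Put $P=H^{1/2}QH^{1/2}$ and $\Phi(X)=\mathbb E[(I-\gamma P)X(I-\gamma P)]$. Each round multiplies $H^{1/2}W$ by an independent copy of $I-\gamma P$, so the supremum equals $\|\Phi^T(I)\|$. On symmetric matrices, $\Phi$ preserves the semidefinite order and is self-adjoint for the Frobenius inner product.

The matrix $M(HY)$ has trace $\operatorname{tr}(HY)$ and rank at most $\dim\mathcal B$. Jensen's inequality gives
$$\mathbb E\operatorname{tr}(YPYP)=\mathbb E\|S^\top HYS\|_F^2\ge\|M(HY)\|_F^2\ge\frac{(\operatorname{tr}HY)^2}{\dim\mathcal B}.$$
Consequently,
$$\langle Y,\Phi(Y)\rangle-\|Y\|_F^2\ge-2\gamma\operatorname{tr}(HY)+\gamma^2\frac{(\operatorname{tr}HY)^2}{\dim\mathcal B}>0.$$
So $\Phi(X)=\chi X$ for some $\chi>1$ and some symmetric $X$ with $\|X\|=1$. Applying $\Phi^T$ to $-I\preceq X\preceq I$ gives $\|\Phi^T(I)\|\ge\chi^T$. ∎

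**Proof of Theorem 4.4.** Take $\gamma=1/L(H)$ in (8) and use $\|\nabla\mathcal L\|^2\ge2\mu\mathcal L$. The expected loss contracts by a factor $1-\mu/L(H)$ per round, which gives the upper bound.

For the lower bound, suppose a step $\gamma>0$ achieves ratio $\xi<1$ at round $T$. Since $\mathbb EW^T=(I-\gamma H)^TW^0$, Jensen's inequality gives
$$(1-\gamma\lambda')^{2T}\le\xi\quad\text{for every eigenvalue }\lambda'\text{ of }H.\tag{9}$$
We obtain three restrictions on $\gamma$:

- The top eigenvalue in (9) gives $\gamma\|H\|\le2$.
- Lemma C.1 with $Y=I$ and $\mathcal B=\mathbb R^k$ gives $\gamma n\bar\rho\le2$.
- A unit top eigenvector $u$ of $F$ is also one of $\Gamma$. The projector $Y=uu^\top\otimes I_w$ commutes with $H$, and $\operatorname{tr}(HY)=w\|\Gamma\|$. Since $\dim\mathcal B_u\le2w/g$, Lemma C.1 gives $\gamma g\|\Gamma\|\le4$.

Thus $\gamma(\|H\|+n\bar\rho+g\|\Gamma\|)\le8$. Also $\gamma\mu\le1/2$, so $(1-\gamma\mu)^2\ge e^{-4\gamma\mu}$. Using (9) at $\lambda'=\mu$,
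$$T\ge\frac{\log(1/\xi)}{4\gamma\mu}.\tag{10}$$
Substituting the bound on $\gamma$ proves the claim. ∎

**Proof of the bounds in Table 2.** The Hessian is
$$H=(uu^\top+I/h)\otimes I_w+I_h\otimes vv^\top,$$
with $\mu=1/h$ and $2\le\|H\|\le3$.

*MAPO with $k=w$.* Here $n=h$ and $g=1$, so every class is a single row. By Proposition 3.6, the first summand of $H$ contributes at most $n\cdot2/h=2$ to $\|M(H)\|$. The second summand is a sum over rows of positive semidefinite matrices of trace one, each supported on its row. Every segment meets at most two rows, so this summand also contributes at most $2$. Lemma 3.3 gives $L(H)\le11$, and the upper bound of Theorem 4.4 applies.

*MAPO with $k=w+1$, and layer-wise rank one.* The segments are now the rows, so MAPO coincides with the layer-wise sketch with a random right factor. Apply Lemma C.1 with $Y=uu^\top\otimes I_w$ and $\mathcal B=\operatorname{span}(u)$. Since $\operatorname{tr}(HY)\ge w$, we need $\gamma\le2/w$. For a random left factor, transpose the layer and use $v$ in place of $u$, which gives $\gamma\le2/h$. In both cases $\gamma\mu\le1/2$, and (10) gives $T\ge\frac18wh\log(1/\xi)$.

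*Uncompressed descent.* Inequality (9) forces $\gamma\le1$, and (10) gives $T\ge\frac14h\log(1/\xi)$. ∎
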